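# A Square-Root Threshold for the Bliss of Ignorance in Repeated Games with Public Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the worst-case distance-based equilibria of Acar and Meir to discounted repeated games with public monitoring. In period $t$, each player knows the mixed actions of the others only up to a non-increasing distance $r_t$, and maximizes the payoff she can guarantee. We consider public strategies, and assume full-support signals, individual full rank at every mixed profile, and a nonempty interior for the limit set $Q$ of ordinary perfect public equilibrium payoffs. Pairwise identifiability is not assumed, so $Q$ may be far from efficient.

We show that ignorance has a threshold at $r_t\approx t^{-1/2}$. If $r_t\sqrt t\to0$, the equilibrium payoffs of patient players converge to $Q$. If $r_t\to0$ but $r_t\sqrt t\to\infty$, every feasible Pareto improvement on a point of $Q$ is a limit of equilibrium payoffs. There are no other limits when $Q$ contains the minmax vector, or when there are two players and the metric preserves supports. Finally, consider a unique welfare optimum that strictly dominates a point of $Q$ and violates the Fudenberg–Levine welfare bound. For small radii, it is approached if and only if $r_t\sqrt t\to\infty$.

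## Introduction

Agents rarely know each other's strategies exactly, and both game theory and artificial intelligence have asked what this ignorance costs them. Acar and Meir (2020) proposed a model without priors: an agent considers all profiles within distance $r$ of the actual one, and responds, for instance, to the worst of them. They found that ignorance can *help* in consensus games. They named as their main open direction the search for broad classes of games in which it does, and also asked for an extension to repeated games.

Repeated games offer a classical inefficiency on which to test this. Suppose that two partners observe only whether their project succeeds. A failure does not reveal who shirked, so both must be punished, and failures also occur when both work. The resulting loss does not vanish as the players become patient (Radner, Myerson, and Maskin 1986). The folk theorem of Fudenberg, Levine, and Maskin (1994) excludes such games by requiring *pairwise* identifiability, so that the deviations of different players can be told apart. In general, perfect public equilibrium payoffs are confined to a set $Q$ found by Fudenberg and Levine (1994).

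In this work we show that a vanishing amount of ignorance can replace pairwise identifiability, and we determine how much is needed. A pessimist values a bet on the behavior of others below its actual expectation. We call the gap her *premium*. Occasional large bets keep the payoffs that the players can guarantee inside $Q$, where incentives can be provided, while the payoffs that they actually collect lie far above $Q$. The premium thus plays the part of the budget breaker of Holmström (1982), except that nobody receives it and nothing is destroyed.

The threshold has a statistical reading. A premium of order one needs stakes of order $1/r$, and these average out over $t$ periods only if $r\sqrt t$ is large. Under our assumptions, the radius $K/\sqrt t$ of an ordinary confidence interval does not restore efficiency for any $K$. The radius $\sqrt{\log\log t/t}$ of the law of the iterated logarithm does.

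Lanzetti et al. (2025) study a closely related equilibrium with optimal-transport balls, and observe in experiments that it often raises all payoffs. Feik et al. (2026) find the same effect in a charging game and leave its characterization open. In repeated games, the closest work we know is by Demeze-Jouatsa (2018). There, players of a finitely repeated game may choose to use Ellsberg urns, and very little ambiguity can sustain collusion. Other notions of robustness make efficiency harder to achieve (Chassang and Takahashi 2011; Compte and Postlewaite 2013). Known remedies for poor identifiability use communication, mediation or private strategies (Kandori 2003; Rahman 2014; Kandori and Obara 2006). We use none of these.

Several of our ingredients are borrowed. The recursive treatment of worst cases follows Epstein and Schneider (2003) and Iyengar (2005), and self-generation is due to Abreu, Pearce, and Stacchetti (1990). Mechanism designers have exploited the gap between worst-case and actual payoffs (Bose and Renou 2014; Di Tillio, Kos, and Messner 2017). The square-root scale is that of drift ambiguity in continuous time (Chen and Epstein 2002). Our upper bounds use relative entropy as Gossner (2011) does, and limit the variation of continuation payoffs in the spirit of Sugaya and Wolitzky (2023).

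**Contribution and paper structure.** After fixing notation and assumptions (A1)–(A3), we define the equilibrium notion. We then construct equilibria (Theorem 6) and prove upper bounds. These give the two main results, both under (A1)–(A3). Theorem 10 bounds the limit set of payoffs in terms of how long ignorance stays above the threshold. It determines that set exactly below the threshold, when $Q$ contains the minmax vector, and for two players with a support-preserving metric. Theorem 12 gives the necessary and sufficient condition for efficiency stated in the abstract. We end with a partnership in which ignorance raises the best equilibrium welfare by an arbitrarily large factor.

## Preliminaries and Notation

The stage game is $\mathcal G=(N,A,u)$, with $n\ge2$ players and $2\le|A_i|<\infty$. Player $i$'s mixed actions form the set $\Pi_i$, and $V=\operatorname{conv}u(A)$ is the set of feasible payoffs. After a profile $a$ is played, all players see a signal from a finite set $Y$, drawn from $\rho(a)=\rho(\cdot\mid a)$. We extend $u$ and $\rho$ to random profiles by expectation.

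The game is played in periods $t=0,1,\dots$ with discount factor $\delta\in(0,1)$, and we put $\eta=(1-\delta)/\delta$. A public history $h$ is a sequence of signals, of length $|h|$. A *public strategy* $\sigma_i$ maps public histories to $\Pi_i$, and $\sigma|h$ denotes the continuation of $\sigma$ after $h$. The *actual payoff* vector is
$$U(\sigma)=(1-\delta)\,\mathbb E\sum_t\delta^tu(a^t).$$
As in Acar and Meir (2020), outcomes are judged by actual payoffs.

We write $z\gg q$ if $z_i>q_i$ for all $i$, and $|z|$ for the Euclidean norm. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $\delta$, the radii or the equilibrium considered.

### Equilibria without Ignorance

A *transfer* is a map $x:Y\to\mathbb R^n$, with norm $\|x\|=\max_y|x(y)|$. It defines a one-shot game $\mathcal G^x$ with payoffs $u^x_i(a)=u_i(a)+\rho(a)\cdot x_i$. For $\lambda\ne0$, the *score* is
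$$k(\lambda)=\sup\{\lambda\cdot u^x(\pi):\ \pi\text{ is a Nash equilibrium of }\mathcal G^x,\ \lambda\cdot x(y)\le0\text{ for all }y\}.$$
Let
$$Q=\{v:\lambda\cdot v\le k(\lambda)\text{ for all }\lambda\neq0\}.$$
This is a compact convex subset of $V$, and it contains all Nash payoffs of $\mathcal G$.

Fudenberg and Levine (1994) proved that $Q$ contains all perfect public equilibrium (PPE) payoffs, for every $\delta$. They also proved that the set of PPE payoffs converges to $Q$ as $\delta\to1$ if $Q$ has nonempty interior.

For a distribution $\beta$ on $A_{-i}$, let $R_i(\beta)$ be the matrix with rows $\rho(a_i,\beta)$, $a_i\in A_i$. Our assumptions are as follows.

- **(A1) Individual full rank.** The rows of $R_i(\pi_{-i})$ are linearly independent, for every $i$ and every mixed profile $\pi$.
- **(A2) Full support.** $\rho(y\mid a)>0$ for all $y$ and $a$.
- **(A3) Interior.** $Q$ has nonempty interior.

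By (A1) and compactness, the right inverse $R_i^+=R_i^\top(R_iR_i^\top)^{-1}$ is bounded and continuous on a neighborhood of the set of product distributions.

The *minmax vector* $\underline v$ is given by $\underline v_i=\min_{\pi_{-i}}\max_{a_i}u_i(a_i,\pi_{-i})$.

## Distance-based Equilibria in Repeated Games

### Distance-based uncertainty

Each $\Pi_j$ carries a metric $d$. The *belief set* of player $i$ is
$$\mathcal B_i(\pi,r)=\{\pi'_{-i}:d(\pi_j,\pi'_j)\le r\text{ for all }j\ne i\}.$$
Its convex hull among distributions on $A_{-i}$ is denoted by $\bar{\mathcal B}_i(\pi,r)$.

**Definition 1.** The metric is *admissible* if

- (M1) $\|p-q\|_1\le C\,d(p,q)$ for all $p,q$;
- (M2) $d(p,q)\le C\|p-q\|_1$ when $p$ is uniform;
- (M3) closed balls of each radius are compact and vary continuously with their centers, in the Euclidean topology.

It *preserves supports* if $d(p,q)<1$ implies that $p$ and $q$ have the same support.

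All metrics below are admissible. The Euclidean and total variation metrics are examples. So is the ratio metric $\min\{1,\max_a|\ln(p(a)/q(a))|\}$, with $0/0=1$, which also preserves supports.

### Local responses and premia

Following Acar and Meir, $\pi$ is a *$W_r$-equilibrium* of a one-shot game if every $\pi_i$ maximizes player $i$'s minimum payoff over $\mathcal B_i(\pi,r)$. One exists by (M3) and Kakutani's theorem, since this minimum is continuous, and concave in her own strategy.

**Definition 2.** An *$r$-scheme* is a pair $(\pi,x)$ such that $\pi$ is a $W_r$-equilibrium of $\mathcal G^x$. Its *value* $w$ and *premium* $P$ are
$$w_i=\min_{\beta\in\bar{\mathcal B}_i(\pi,r)}u^x_i(\pi_i,\beta),\qquad P=u^x(\pi)-w.$$

Adding a constant vector to $x$ shifts $w$ and leaves $P$ unchanged. By (M1),
$$0\le P_i\le Cr(1+\|x_i\|).\tag{1}$$
By the minimax theorem, $\pi_i$ is optimal with value $w_i$ if and only if some $\beta^i\in\bar{\mathcal B}_i(\pi,r)$ satisfies
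$$u_i^x(a_i,\beta^i)\le w_i\le u_i^x(\pi_i,\beta)\quad\text{for all }a_i\in A_i,\ \beta\in\bar{\mathcal B}_i(\pi,r).\tag{2}$$
We call $\beta^i$ a *supporting belief*. The left inequality is an equality on the support of $\pi_i$. Note that (2) involves no transfer other than $x_i$.

### Equilibrium

A *schedule* is a sequence $\mathbf r=(r_0,r_1,\dots)$ with $r_0\ge r_1\ge\dots\ge0$. Given a public profile $\sigma$, player $i$ considers possible every public $\sigma'_{-i}$ with $\sigma'_{-i}(h)\in\mathcal B_i(\sigma(h),r_{|h|})$ for all $h$.

**Definition 3.** A public profile $\sigma$ is a *perfect $W_{\mathbf r}$-equilibrium* if, for every $i$ and $h$, the strategy $\sigma_i|h$ maximizes $\inf U_i(\cdot,\sigma'_{-i}|h)$. The infimum is over the profiles that she considers possible, and her deviations may depend on her own past actions. The maximum is her *guarantee* $v_i(h)$. The set of actual payoffs of these equilibria is $E(\delta,\mathbf r)$.

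From now on, "equilibrium" refers to this notion. Responses are exactly optimal, and $\mathbf r=0$ gives PPE.

**Proposition 1.** *Let $v$ be a bounded map from public histories to $\mathbb R^n$, and put $x^h(y)=(v(hy)-v(h))/\eta$. Then $\sigma$ is an equilibrium with guarantees $v$ if and only if, for every $h$, the pair $(\sigma(h),x^h)$ is an $r_{|h|}$-scheme with value $v(h)$.*

*Proof.* Fix $\sigma$ and $i$. By contraction, there is a unique bounded solution of
$$f(h)=\max_{p\in\Pi_i}\ \min_{\beta\in\bar{\mathcal B}_i(\sigma(h),r_{|h|})}\Big[(1-\delta)u_i(p,\beta)+\delta\sum_y\rho(y\mid p,\beta)f(hy)\Big].$$
Playing a maximizer at every history guarantees $f(h)$ from $h$.

No strategy guarantees more. To see this, write a minimax $\beta$ at each history as a finite mixture of elements of the belief set, and draw one element independently at each history. No history occurs twice in a play, so every strategy earns at most $f(h)$ on average over these draws. Hence $f(h)$ is the maximum in Definition 3.

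After rearranging, the scheme condition says that $v_i$ solves the displayed equation with $\sigma_i(h)$ as a maximizer. This proves sufficiency.

Conversely, beliefs at different histories can be chosen separately. So the worst-case payoff of $\sigma_i$ solves the equation with $p$ fixed to $\sigma_i(h)$. In equilibrium this payoff equals $f$, and therefore $\sigma_i(h)$ is a maximizer. ∎

Let $P(h)$ be the premium of the scheme at $h$. Then
$$v(h)=(1-\delta)\big(u(\sigma(h))-P(h)\big)+\delta\sum_y\rho(y\mid\sigma(h))\,v(hy).\tag{3}$$
Thus $U(\sigma|h)-v(h)$ is the expected discounted average of the premia from $h$ on. In particular, it is nonnegative.

**Observation 2.** *$E(\delta,\mathbf r)$ is nonempty. Moreover, every equilibrium payoff for the shifted schedule $(r_{t_0+t})_{t\ge0}$ is within $C(1-\delta^{t_0})$ of $E(\delta,\mathbf r)$.*

Indeed, the players can ignore the signals and play one-shot $W_{r_t}$-equilibria, either forever or for the first $t_0$ periods.

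## Existence Results

We first show that ordinary incentives survive a little ignorance.

**Proposition 3.** *Assume (A1), and let $r$ be below a small constant. If $\pi$ is a Nash equilibrium of $\mathcal G^x$, then there is an $r$-scheme $(\pi,x')$ with value $u^x(\pi)$ and $\|x'-x\|\le Cr(1+\|x\|)$.*

*Proof.* For $\beta\in\bar{\mathcal B}_i(\pi,r)$, put
$$x_i[\beta]=x_i+R_i^+(\beta)\big(u^x_i(\cdot,\pi_{-i})-u_i^x(\cdot,\beta)\big).$$
This transfer is continuous in $\beta$ and lies within $Cr(1+\|x\|)$ of $x_i$. Under it, each action $a_i$ earns $u_i^x(a_i,\pi_{-i})$ against $\beta$.

Map $\beta$ to the set of beliefs in $\bar{\mathcal B}_i(\pi,r)$ that minimize the payoff of $\pi_i$ under $x_i[\beta]$. By Kakutani's theorem, this correspondence has a fixed point $\beta^i$. Then $x'_i=x_i[\beta^i]$ satisfies (2) with $w_i=u^x_i(\pi)$. ∎

By (A1), every $\pi$ is a Nash equilibrium under a bounded transfer that makes all players indifferent. So for small $r$, every $\pi$ belongs to an $r$-scheme with $\|x\|\le C$ and $|P|\le Cr$. We call it a *plain scheme*.

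The next statement adapts the construction of Fudenberg and Levine (1994).

**Proposition 4.** *Assume (A1). Let $I$ be a segment or a point, let $b>0$, and suppose that $Z=\{v:\operatorname{dist}(v,I)\le b\}$ lies in the interior of $Q$. There are $\bar r>0$, $\bar\delta<1$ and $C$ such that, if $r_0\le\bar r$ and $\delta\ge\bar\delta$, every $v\in Z$ is the guarantee vector of an equilibrium whose actual payoff is within $Cr_0$ of $v$.*

*Proof.* Let $H(\lambda)=\max_{v\in Z}\lambda\cdot v$. For a unit vector $\lambda$ we have $H(\lambda)<k(\lambda)$. So some pair $(\pi,x)$ in the definition of the score satisfies
$$\lambda\cdot(u^x(\pi)-x(y))>H(\lambda)\quad\text{for all }y.$$
These inequalities persist near $\lambda$. By compactness, finitely many pairs serve all unit vectors, with a common margin $2\gamma>0$. By Proposition 3, for all small $r$ and each unit $\lambda$, there is an $r$-scheme $(\pi,x)$ with value $w$ such that
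$$\|x\|\le C,\qquad\lambda\cdot(w-x(y))\ge H(\lambda)+\gamma\quad\text{for all }y.$$

Write $v\in Z$ as $v^\circ+s\lambda$, with $v^\circ\in I$, $0\le s\le b$ and $|\lambda|=1$. Take the scheme for $\lambda$, and shift its transfer to $x'=x+v-w$. Its value is now $v$, and $\lambda\cdot x'(y)\le-\gamma$. Therefore
$$|v+\eta x'(y)-v^\circ|^2\le s^2-2\eta\gamma s+C\eta^2.$$
The right side is convex in $s$. For small $\eta$ it is at most $b^2$ at both $s=0$ and $s=b$. Hence $v+\eta x'(y)\in Z$ for all $y$.

Repeat this step at every history, using radius $r_t$ in period $t$. Proposition 1 gives an equilibrium, and (1) and (3) give the bound on its payoff. ∎

We can also charge one player any large premium without disturbing the others.

**Proposition 5.** *Assume (A1), and let $r>0$ be below a small constant. For every player $i$ and every $\ell\ge1$, there is an $r$-scheme with $P_i=\ell$ and $\|x\|\le C\ell/r$. Its profile and its other premia do not depend on $\ell$, and those premia are at most $Cr$.*

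*Proof.* Let $\pi_i$ be a pure action $a_i$, and let all other players mix uniformly. Give the others their transfers from the plain scheme for $\pi$.

By (A1), there is $\varphi\in\mathbb R^Y$ such that $a_i$ is the unique maximizer of $\rho(\cdot,\pi_{-i})\cdot\varphi$. Such vectors form an open set. Fix $j\ne i$. By (A1) for $j$, we may choose $\varphi$ so that $\rho(a_j,\pi_{-j})\cdot\varphi$ is not constant in $a_j$.

Put $x_i=M\varphi$. If $M$ is at least a constant $M_0$ and $r$ is small, then $a_i$ is strictly best against every belief in $\bar{\mathcal B}_i(\pi,r)$. So we have an $r$-scheme.

By (M2), the belief set allows player $j$ to shift weight $cr$ to an action that minimizes $\rho(\cdot,\pi_{-j})\cdot\varphi$. Hence $P_i\ge crM-Cr$. Also, $P_i$ is continuous in $M$, and at $M=M_0$ it is at most $Cr\le1$. So it equals $\ell$ for some $M\le C\ell/r$. ∎

We call this scheme a *wager* for $i$. The next theorem uses wagers to pay the players an average of $g$ per period, while their guarantees evolve as if they were paid $g-p$.

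**Theorem 6.** *Assume (A1). Let $q,q'$ be interior points of $Q$, and let $p\gg0$. There are $\bar r>0$ and $C_1$ with the following property. Suppose that $\theta\in(0,1)$ and $g\in V$ satisfy*
$$q=(1-\theta)(g-p)+\theta q',$$
*and let $\varepsilon>0$. Then there are $K$ and $\bar\delta<1$ such that $E(\delta,\mathbf r)$ has a point within $\varepsilon+C_1\theta r_0$ of $(1-\theta)g+\theta q'$, whenever*
$$\delta\ge\bar\delta,\qquad r_0\le\bar r,\qquad r_t\ge K\sqrt{1-\delta}\ \text{ for all }t\text{ with }\delta^t\ge\theta.$$

*Proof.* Put $f=g-p$ and $I=[q,q']$, and take $b$ and $Z$ as in Proposition 4. We choose, in this order, a small $\bar r\le1$, a large integer $m$, a large $K$, and $\bar\delta$ close to one. The constants $C$ and those in $O(\cdot)$ do not depend on $g,\theta,m,K$. Let $T$ be the largest multiple of $m$ with $\delta^T\ge\theta$.

*Step 1: a fixed plan.* Split the first $T$ periods into blocks of length $m$. Each block has $m-n$ pure profiles with plain schemes, followed by one wager for each player. By rounding a convex combination that equals $g$, choose the pure profiles so that the $m$ stage payoffs sum to $mg+O(1)$.

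Let $(\pi^t,x^t)$ be the $r_t$-scheme of period $t$, with value $w^t$ and premium $P^t$. Choose the premia of the wagers so that, on every block,
$$\sum_{t\text{ in the block}}\delta^t\big(u(\pi^t)-P^t-f\big)=0.\tag{4}$$
Coordinate $i$ of (4) is a linear equation in the premium of $i$'s own wager, since her other premia are fixed and at most $Cr_0$. Its solution is
$$mp_i+O\big(1+mr_0+m^2(1-\delta)\big).$$
By our choice of parameters this lies in $[1,Cm]$, so Proposition 5 applies. It follows that
$$\|x^t\|\le\frac{Cm}{r_t}\le\frac{Cm}{K\sqrt{1-\delta}}\qquad(t<T).\tag{5}$$

*Step 2: the equilibrium.* The players keep a public account, updated after the signal $y^t$ by
$$v^0=q,\qquad v^{t+1}=v^t+\eta\big(x^t(y^t)+v^t-w^t\big).$$
They compare it with the reference path $q^t=f+\theta\delta^{-t}(q'-f)$. This path starts at $q$ and lies in $I$ for $t\le T$.

Let $T'$ be the first $t$ at which $|v^t-q^t|>b/2$ or $t=T$. In each period $t<T'$, the players play $\pi^t$. By (5), each step of the account has length at most $Cm\sqrt{1-\delta}/K\le b/2$. Hence $v^{T'}\in Z$. From period $T'$ on, they play the equilibrium of Proposition 4 with guarantee $v^{T'}$.

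At every earlier history, the shifted scheme has value $v^t$. So the whole profile is an equilibrium by Proposition 1.

*Step 3: the plan is rarely abandoned.* Under actual play, define the stopped martingale
$$M^t=(1-\delta)\sum_{l<\min(t,T')}\delta^l\Big(x^l(y^l)-\sum_y\rho(y\mid\pi^l)x^l(y)\Big).$$
By (5) and the orthogonality of its increments, $\mathbb E|M^{T}|^2\le Cm^2/K^2$. Unrolling the account gives, for $t\le T'$,
$$\delta^t(v^t-q^t)=M^t-(1-\delta)\sum_{l<t}\delta^l\big(u(\pi^l)-P^l-f\big).$$
By (4), the last term vanishes at the ends of blocks, and it is $O(m(1-\delta))$ at all other times. So $T'<T$ requires $|M^T|\ge\theta b/4$. By Chebyshev's inequality, this has probability at most $Cm^2/(\theta K)^2$.

*Step 4: the payoff.* Both $|\delta^T-\theta|$ and $|q^T-q'|$ are $O(m(1-\delta))$. On the event $T'=T$, the first $T$ periods contribute
$$(1-\delta)\sum_{t<T}\delta^tu(\pi^t)=(1-\theta)g+O\big(1/m+m(1-\delta)\big).$$
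The remaining periods contribute $\delta^Tq^T+M^T+O(\delta^Tr_0)$. Taking expectations, the actual payoff differs from $(1-\theta)g+\theta q'$ by at most
$$C\Big(\frac1m+m(1-\delta)+\frac mK+\frac{m^2}{\theta^2K^2}\Big)+C_1\theta r_0.$$
The first term is below $\varepsilon$ by our choice of parameters. ∎

## What Ignorance Cannot Do

For two players and a support-preserving metric, ignorance never creates a worse equilibrium. The statement needs none of (A1)–(A3). Its proof is a dynamic form of an argument known from one-shot games (Lo 1996; Bade 2011).

**Proposition 7.** *Let $n=2$, let the metric preserve supports, and let $r_0<1$. Then every point of $E(\delta,\mathbf r)$ is coordinatewise at least some PPE payoff at the same $\delta$.*

*Proof.* Take an equilibrium $\sigma$ with supporting beliefs $\beta^1(h)\in\Pi_2$ and $\beta^2(h)\in\Pi_1$. Define $\hat\sigma(h)=(\beta^2(h),\beta^1(h))$.

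Every action used by $\hat\sigma_i(h)$ is in the support of $\sigma_i(h)$. By (2), it earns exactly $v_i(h)$ against $\hat\sigma_{-i}(h)$ in $\mathcal G^{x^h}$, and no action earns more. So $v$ is the continuation payoff function of $\hat\sigma$, and $\hat\sigma$ has no profitable one-shot deviation. It is therefore a PPE, with payoff $v(\emptyset)\le U(\sigma)$. ∎

For the other bounds, we measure the ignorance that remains at $h$ by
$$\kappa(h)=r_{|h|}/\sqrt\eta.$$

**Proposition 8.** *Assume (A2).*

*(a) In every equilibrium, $|U(\sigma|h)-v(h)|\le C(r_{|h|}+\kappa(h))$.*

*(b) Consider a sequence of discount factors, schedules, equilibria and histories along which $r_{|h|}\to0$ and $\kappa(h)$ is bounded. If $U(\sigma|h)$ converges to a vertex $z$ of $V$, then so does $v(h)$.*

*Proof.* Put $r=r_{|h|}$. Continue the play from $h$ for $l$ periods, where $l$ is drawn independently with probability $(1-\delta)\delta^l$. Let $h'$ be the resulting history. Let $\mathbb P$ be its law under $\sigma$, and $\mathbb P^i$ its law when $\sigma_i$ faces the supporting beliefs. Then
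$$U(\sigma|h)=\mathbb E_{\mathbb P}\,u(\sigma(h')),\qquad v_i(h)=\mathbb E_{\mathbb P^i}\,u_i(\sigma(h'))+O(r).$$

In each period, the two signal distributions differ by $O(r)$. By (A2), their relative entropy is $O(r^2)$. Since $\mathbb E\,l=1/\eta$, the chain rule gives
$$\mathrm{KL}(\mathbb P^i\,\|\,\mathbb P)\le C\kappa(h)^2.$$
Pinsker's inequality proves (a).

In (b), $z$ is a vertex of a polytope that contains $u(\sigma(h'))$. So convergence of the mean to $z$ implies $u(\sigma(h'))\to z$ in $\mathbb P$-probability. For any event $D$, the data-processing inequality gives
$$\mathbb P^i(D)\ln\frac1{\mathbb P(D)}\le\mathrm{KL}(\mathbb P^i\,\|\,\mathbb P)+\ln2.$$
Thus the convergence also holds in $\mathbb P^i$-probability, and $v_i(h)\to z_i$. ∎

It remains to bound the guarantees. Maximizing $\lambda\cdot v(h)$, as Fudenberg and Levine do, is not enough here, because transfers of order $1/r$ can turn a small error in beliefs into a large incentive. We control such transfers by adding curvature to the objective.

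**Proposition 9.** *Assume (A1) and (A2). Fix $\lambda\ne0$ with support $S$. For $z\in V$ and $\omega>0$, put*
$$F(v)=\lambda\cdot v+\omega|v_S-z_S|^2.$$
*Consider an equilibrium with $\delta\ge1/2$ and a history $h$ with $r=r_{|h|}\le1$. Suppose that $F(v(hy))\le F(v(h))+\eta^2$ for all $y$, and that*
$$\epsilon:=\omega|v_S(h)-z_S|\le\tfrac14\min_{i\in S}|\lambda_i|.$$
*Then, with $C$ independent of $z$ and $\omega$,*
$$\lambda\cdot v(h)\le k(\lambda)+C\Big(\epsilon+r+\eta+\frac{\kappa(h)}{\sqrt\omega}+\frac{\kappa(h)^2}{\omega}\Big).$$

*Proof.* Write $v=v(h)$, $\pi=\sigma(h)$, $x=x^h$ and $X=\max_y|x_S(y)|$. Let $\lambda'=\nabla F(v)$, which vanishes outside $S$. For $i\in S$, the ratio $\mu_i=\lambda'_i/\lambda_i$ lies in $[1/2,3/2]$, and $|\mu_i-1|\le C\epsilon$. Expanding $F$ gives
$$\lambda'\cdot x(y)+\omega\eta|x_S(y)|^2\le\eta\quad\text{for all }y.\tag{6}$$

The mean of $\lambda'\cdot x(y)$ under $\rho(\pi)$ is $\lambda'\cdot(v-u(\pi)+P(h))$. By (1), this is at least $-C-CrX$. Averaging (6) and using (A2), we get $\omega\eta X^2\le C+CrX$. Therefore
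$$rX\le C\big(\kappa(h)/\sqrt\omega+\kappa(h)^2/\omega\big).\tag{7}$$

We now make $\pi$ an exact Nash equilibrium. For $i\in S$, take a supporting belief $\beta^i$ and put
$$e_i=\mu_i\,u^x_i(\cdot,\beta^i)-u_i(\cdot,\pi_{-i})-\mu_iR_i(\pi_{-i})x_i,\qquad\tilde x_i=\mu_ix_i+R_i^+(\pi_{-i})e_i.$$
Here $|e_i|\le C(\epsilon+r+rX)$. Under $\tilde x_i$, each action $a_i$ earns $\mu_iu_i^x(a_i,\beta^i)$ against $\pi_{-i}$. So by (2), $\pi_i$ is a best response, with payoff $\mu_iv_i$. For $i\notin S$, choose $\tilde x_i$ to make player $i$ indifferent.

By (6), $\lambda\cdot\tilde x(y)\le\zeta$ for all $y$, where $\zeta=\eta+C(\epsilon+r+rX)$. Subtracting $\zeta\lambda/|\lambda|^2$ from $\tilde x$ gives a pair allowed in the definition of the score. Hence
$$k(\lambda)\ge\lambda'\cdot v-\zeta\ge\lambda\cdot v-C\epsilon-\zeta,$$
and (7) completes the proof. ∎

## When Ignorance Is Bliss

### The limit set

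Consider a sequence of pairs $(\delta,\mathbf r)$ with $\delta\to1$. For $s>0$, let $t(s)=\lceil s/(1-\delta)\rceil$, so that $\delta^{t(s)}\to e^{-s}$.

**Definition 4.** The sequence has *horizon* $\tau\in[0,\infty]$ if $r_{t(s)}\to0$ for every $s>0$, and
$$\frac{r_{t(s)}}{\sqrt{1-\delta}}\longrightarrow\begin{cases}\infty&\text{for }0<s<\tau,\\0&\text{for }s>\tau.\end{cases}$$

Define
$$V_\tau=(1-e^{-\tau})V+e^{-\tau}Q,\qquad L_\tau=(Q+\mathbb R^n_+)\cap V_\tau.$$
Thus $L_0=Q$, while $L_\infty=V\cap(Q+\mathbb R_+^n)$ consists of $Q$ and all feasible Pareto improvements on its points.

**Theorem 10.** *Assume (A1)–(A3), and consider a sequence with horizon $\tau$.*

*(a) Every point of $L_\tau$ is a limit of points of $E(\delta,\mathbf r)$.*

*(b) Every cluster point of payoffs in $E(\delta,\mathbf r)$ lies in $V_\tau$.*

*(c) $E(\delta,\mathbf r)\to L_\tau$ in Hausdorff distance in each of three cases: $\tau=0$; or $\underline v\in Q$; or $n=2$ and the metric preserves supports.*

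*Proof.* (a) By Observation 2, we may start the construction in period $t(s_0)$, for an arbitrarily small $s_0>0$. This changes limit payoffs by $O(s_0)$, and all remaining radii tend to zero. For $\tau=0$, Proposition 4 now gives every interior point of $Q$, and these are dense in $Q$.

Let $\tau>0$, and take $z=(1-e^{-\tau})g+e^{-\tau}q'\ge q$, with $g\in V$ and $q,q'\in Q$. Choose interior points $q^-\ll q^+$ of $Q$. Mix $(q,q',g)$ with $(q^-,q^+,q^+)$, giving the latter a small weight. After this arbitrarily small change, $q$ and $q'$ are interior and $z\gg q$.

Choose $\theta\in(e^{-\tau},1)$ so close to $e^{-\tau}$ that $z'=(1-\theta)g+\theta q'$ is near $z$ and $z'\gg q$. Take $s_0$ with $s_0+\ln(1/\theta)<\tau$. By the definition of the horizon, the shifted schedule eventually meets the conditions of Theorem 6 for $p=(z'-q)/(1-\theta)$ and any given $\varepsilon$. This gives payoffs arbitrarily close to $z$.

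(b) There is nothing to prove for $\tau=\infty$. Otherwise, fix $s>\tau$, take any sequence of equilibria, and consider their histories of length at least $t(s)$. On these histories, $\kappa(h)\to0$ uniformly.

Fix $\lambda\neq0$, any $z\in V$ and a small $\omega>0$. Choose such a history at which $F(v(h))$ is within $\eta^2$ of its supremum. Proposition 9 applies there with $\epsilon=O(\omega)$. Since $F(v)=\lambda\cdot v+O(\omega)$ on all guarantee vectors,
$$\limsup\ \sup_{|h|\ge t(s)}\lambda\cdot v(h)\le k(\lambda)+C\omega.$$
Let $\omega\to0$. By Proposition 8(a), the same bound holds for actual continuation payoffs.

So every cluster point of the expected continuation payoff in period $t(s)$ lies in $Q$. Every cluster point of the total payoff then lies in $V_s$. Now let $s\downarrow\tau$.

(c) The case $\tau=0$ follows from (a) and (b). In the other cases, it suffices to show that cluster points lie in the closed convex set $Q+\mathbb R^n_+$.

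Fix $s>0$, and consider histories of length $t(s)$. Against any belief, a player who always responds myopically to $\sigma_{-i}$ earns at least $\underline v_i-Cr_{t(s)}$ from then on. Hence
$$U_i(\sigma|h)\ge v_i(h)\ge\underline v_i-o(1).$$
If $\underline v\in Q$, this puts $U(\sigma|h)$ within $o(1)$ of $Q+\mathbb R^n_+$. In the two-player case, Proposition 7 eventually puts it inside that set. The first $t(s)$ periods change limit payoffs by $O(s)$, and we let $s\to0$. ∎

**Corollary 11.** *Assume (A1)–(A3), and let $\delta\to1$. Theorem 10 applies as follows.*

*(a) For a fixed schedule with $r_t\to0$, it applies with $\tau=\infty$ if $r_t\sqrt t\to\infty$, and with $\tau=0$ if $r_t\sqrt t\to0$.*

*(b) For a radius $r(\delta)\to0$ that is constant over time, it applies with $\tau=\infty$ if $r(\delta)/\sqrt{1-\delta}\to\infty$, and with $\tau=0$ if this ratio tends to zero.*

Intermediate horizons describe ignorance that is resolved during play.

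### An exact condition for efficiency

Theorem 10 does not cover radii of order exactly $t^{-1/2}$. For efficiency we can close this gap, for any number of players and any admissible metric.

**Theorem 12.** *Assume (A1)–(A3), and fix welfare weights $\lambda\gg0$. Suppose that $\lambda\cdot v$ has a unique maximizer $z$ on $V$, that $k(\lambda)<\lambda\cdot z$, and that $z\gg q$ for some $q\in Q$. There is $\bar r>0$ such that, for every schedule with $\lim_tr_t<\bar r$,*
$$\lim_{\delta\to1}\ \sup_{U\in E(\delta,\mathbf r)}\lambda\cdot U=\lambda\cdot z\qquad\Longleftrightarrow\qquad r_t\sqrt t\to\infty.$$

*Proof.* We may take $q$ interior. Let $\bar r$ be given by Theorem 6 for $q'=q$ and $p=z-q$.

Suppose that $r_t\sqrt t\to\infty$. By Observation 2, we may discard finitely many periods and assume $r_0\le\bar r$. For any fixed $\theta$ and $K$, the radii meet the condition of Theorem 6 when $\delta$ is near one. Apply it with $g=z$, and let $\theta$ and $\varepsilon$ tend to zero. This proves sufficiency.

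Now suppose that $r_t\sqrt t\le K$ for infinitely many $t$. Along these, put $\delta=1-1/t$. Then $\kappa(h)\le K$ at all histories of length at least $t$.

Assume for contradiction that there are equilibria with $\lambda\cdot U(\sigma)\to\lambda\cdot z$. Since $\delta^t\to1/e$, there are histories $h_0$ of length $t$ with $U(\sigma|h_0)\to z$. By Proposition 8(b), $v(h_0)\to z$.

All guarantee vectors lie in the polyhedron $V-\mathbb R^n_+$, on which $z$ is the unique maximizer of $\lambda\cdot v$. So for some $c_0>0$, they all satisfy
$$\lambda\cdot(z-v)\ge c_0|z-v|.\tag{8}$$
Premia are nonnegative, so (3) gives
$$\lambda\cdot(z-v(h))\ge\delta\sum_y\rho(y\mid\sigma(h))\,\lambda\cdot(z-v(hy)).$$
Together with (8) and (A2), this yields
$$|v(hy)-z|\le C|v(h)-z|\quad\text{for all }h,y.\tag{9}$$

Fix a large $\omega$, and let $F$ be as in Proposition 9. Let $\mathcal H$ be the set of histories of length at least $t$ with $|v(h)-z|\le c_0/(2\omega)$. Eventually $h_0\in\mathcal H$. By (8), every $h\in\mathcal H$ satisfies
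$$F(v(h))\le\lambda\cdot z-\tfrac{c_0}2|v(h)-z|.$$

Choose $h_1\in\mathcal H$ with $F(v(h_1))$ within $\eta^2$ of the supremum over $\mathcal H$. Since $F(v(h_0))\to\lambda\cdot z$, we get $v(h_1)\to z$. By (9), all immediate successors of $h_1$ eventually belong to $\mathcal H$. So Proposition 9 applies at $h_1$ with $\epsilon\to0$, and in the limit
$$\lambda\cdot z\le k(\lambda)+C\big(K/\sqrt\omega+K^2/\omega\big).$$
For large $\omega$, this contradicts $k(\lambda)<\lambda\cdot z$. ∎

In particular, under these hypotheses, every sufficiently small constant radius $r>0$ restores efficiency in the limit.

## Discussion through an Example

Fix $\gamma\in(0,1]$, and consider the following partnership.

| | Work | Shirk |
|---|---|---|
| **Work** | $1,\ 1$ | $\gamma-2,\ 2$ |
| **Shirk** | $2,\ \gamma-2$ | $0,\ 0$ |

The signal is success or failure. Success has probability $1/4$, $1/2$ or $3/4$ when zero, one or two partners work. So (A1) and (A2) hold. The minmax vector $(0,0)$ is a Nash payoff. Hence it lies in $Q$, and all scores are nonnegative.

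Let $D_i=x_i(\text{success})-x_i(\text{failure})$. Working raises the expected transfer by $D_i/4$. It costs $1$ if the partner works, and $2-\gamma$ otherwise.

### Without ignorance

Consider a pair $(\pi,x)$ in the definition of $k(1,1)$. If both partners work with positive probability, then $D_1,D_2\ge4$. The transfers then sum to at most $-8$ after a failure, which has probability at least $1/4$. So the total value is at most $2-2=0$. If some partner never works, the total value is at most $\gamma$.

Thus $k(1,1)\le\gamma$. Every PPE has welfare at most $\gamma$, at every discount factor, while the optimum is $2$.

### With ignorance

We verify (A3) using transfers that vanish after a failure. By symmetry, three kinds of directions need checking.

- For $\lambda\le0$, we use $k(\lambda)\ge0$.
- For $0\le\lambda_1\le\lambda_2$, play (Work, Shirk) with $D=(8,-8\lambda_1/\lambda_2)$. This gives $k(\lambda)\ge\lambda\cdot(\gamma-2,2)\ge\gamma(\lambda_1+\lambda_2)/2$.
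- For $\lambda=(1,-s)$ with $0<s\le5/4$, play (Shirk, Work) with $D=(\min\{4,8s\},8)$. This gives $k(\lambda)\ge2+\min\{2,4s\}-s(2+\gamma)\ge1/4$. For $s>5/4$, we use $k(\lambda)\ge0$.

Hence $Q$ contains
$$\{v\in[0,\gamma/4]^2:\ 4v_1\le5v_2,\ 4v_2\le5v_1\},$$
which has nonempty interior.

Both main theorems now apply, for every admissible metric, including the Euclidean one. For small radii, the best equilibrium welfare tends to $2$ if and only if $r_t\sqrt t\to\infty$. This improves on every PPE by a factor of at least $2/\gamma$. If in addition $r_t\to0$, the equilibrium payoffs converge to $V\cap\mathbb R^2_+$, the whole feasible and individually rational set.

## Conclusion and Future Avenues

Under (A1)–(A3), ignorance that vanishes more slowly than $t^{-1/2}$ lets patient players approach every feasible Pareto improvement on their ordinary public equilibrium payoffs. Ignorance that vanishes faster leaves the limit set unchanged. These results describe the set of equilibria, and inefficient equilibria remain in it. The gains are in actual payoffs, and the schedule is given rather than derived from a model of learning.

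We have not determined the whole limit set when $r_t\sqrt t$ tends to a positive constant. We also do not know the exact limit outside the three cases of Theorem 10(c). With three players, for instance, two of them can hold different worst-case beliefs about the third, and the proof of Proposition 7 breaks down. Private monitoring and the worst-case regret rule are further natural directions.

## References

Abreu, D.; Pearce, D.; and Stacchetti, E. 1990. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Acar, E., and Meir, R. 2020. Distance-based equilibria in normal-form games. *AAAI*. arXiv:2002.03169.

Bade, S. 2011. Ambiguous act equilibria. *Games and Economic Behavior* 71.

Bose, S., and Renou, L. 2014. Mechanism design with ambiguous communication devices. *Econometrica* 82.

Chassang, S., and Takahashi, S. 2011. Robustness to incomplete information in repeated games. *Theoretical Economics* 6.

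Chen, Z., and Epstein, L. 2002. Ambiguity, risk, and asset returns in continuous time. *Econometrica* 70.

Compte, O., and Postlewaite, A. 2013. Folk theorems, second version. PIER Working Paper 13-022.

Demeze-Jouatsa, G. H. 2018. Repetition and cooperation: A model of finitely repeated games with objective ambiguity. Center for Mathematical Economics, Bielefeld, Working Paper 585.

Di Tillio, A.; Kos, N.; and Messner, M. 2017. The design of ambiguous mechanisms. *Review of Economic Studies* 84.

Epstein, L., and Schneider, M. 2003. Recursive multiple-priors. *Journal of Economic Theory* 113.

Feik, A.; Lanzetti, N.; Bolognani, S.; Dörfler, F.; and Paccagnan, D. 2026. Strategically robust aggregative games. arXiv:2604.23669.

Fudenberg, D., and Levine, D. 1994. Efficiency and observability with long-run and short-run players. *Journal of Economic Theory* 62.

Fudenberg, D.; Levine, D.; and Maskin, E. 1994. The folk theorem with imperfect public information. *Econometrica* 62.

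Gossner, O. 2011. Simple bounds on the value of a reputation. *Econometrica* 79.

Holmström, B. 1982. Moral hazard in teams. *Bell Journal of Economics* 13.

Iyengar, G. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30.

Kandori, M. 2003. Randomization, communication, and efficiency in repeated games with imperfect public monitoring. *Econometrica* 71.

Kandori, M., and Obara, I. 2006. Efficiency in repeated games revisited: The role of private strategies. *Econometrica* 74.

Lanzetti, N.; Fricker, S.; Bolognani, S.; Dörfler, F.; and Paccagnan, D. 2025. Strategically robust game theory via optimal transport. arXiv:2507.15325.

Lo, K. C. 1996. Equilibrium in beliefs under uncertainty. *Journal of Economic Theory* 71.

Radner, R.; Myerson, R.; and Maskin, E. 1986. An example of a repeated partnership game with discounting and with uniformly inefficient equilibria. *Review of Economic Studies* 53.

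Rahman, D. 2014. The power of communication. *American Economic Review* 104.

Sugaya, T., and Wolitzky, A. 2023. Monitoring versus discounting in repeated games. *Econometrica* 91.
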